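\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[1]

\title{Multiple scan data association by single loop message passing: rates and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) gives fast estimates of marginal association probabilities in target tracking, but its free energy is not convex when several scans are processed together. Williams and Lau restored convexity with fractional weights $\gamma_s$, and proved that a double loop algorithm converges to the minimum when $\Gamma=\sum_s\gamma_s<1$. This paper gives a single loop algorithm which converges for all $\Gamma\leq1$. After $k$ iterations, it returns consistent beliefs whose free energy is within $O(1/[k+(1-\Gamma)k^2])$ per target of the minimum. The constant is polynomial in the number of scans and in the logarithm of a total likelihood ratio, and does not otherwise depend on the size of the problem. The dependence on $k$ and $\Gamma$ is shown to be optimal among message passing algorithms, up to logarithmic factors. For every choice of weights with $\Gamma>1$, approximating the minimum to within a constant multiple of $\Gamma-1$ per target is shown to be NP-hard. When the target dynamics are mixing, however, the algorithm finds the global minimum with weights that do not shrink as scans are added.
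\end{abstract}

\section{Introduction}

A tracker that observes several targets must reason about which target, if any, produced each measurement. In the standard model, measurements arrive in scans, and the correspondence within a scan is a partial matching. Exact marginal probabilities are intractable in large problems, so they are commonly replaced by \emph{beliefs}, obtained by minimising an approximate free energy. Three methods of this kind are relevant here:
\begin{enumerate}
\item Single scan belief propagation (BP), which minimises a convex Bethe free energy \cite{Von13}, and is known to converge \cite{Von13,WilLau14}
\item Multiple scan BP (MSBP), e.g., \cite{MeyBra17}, which applies BP to several scans jointly, and whose free energy is not convex
\item The convex variational method of Williams and Lau \cite{WilLau18}, which follows \cite{CheYed13} in multiplying the concave part of the free energy of scan $s$ by a fractional weight $\gamma_s$
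\end{enumerate}

The main result for the third method \cite[theorem 2]{WilLau18} is that primal-dual coordinate ascent \cite{HazSha10} converges to the minimum if $\Gamma=\sum_s\gamma_s<1$. Each outer iteration solves a single scan problem for every scan. This requires an inner iteration, which is proven to converge if a normalised false alarm weight exceeds $1/2$ \cite[theorem 1]{WilLau18}. No rate is given for the outer iteration, and the case $\Gamma\geq1$ is not covered. To our knowledge, this remains the best guarantee for the problem. Recent work on convergence with multiple propagation paths \cite{YanWan26} and on edge-dependent fractional weights \cite{CheLiu26} concerns a single matching problem.

Rates are available from general first order methods. Linearised augmented Lagrangian and Bregman primal-dual methods attain $O(1/k)$, or $O(1/k^2)$ under strong convexity \cite{Xu17,ChaPoc16}. Their bounds involve an operator norm, which here grows with the number of targets that can claim one measurement. In optimal transport and matrix scaling, which resemble one scan with $\gamma=0$, such factors have been removed by more specialised methods \cite{AllLi17,JamSid19,LiChe23,BurLia25}, some of which clip the dual variables. Those results do not treat the concave terms or the coupling between scans.

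\subsection{Contributions}

We strengthen the convergence theorem of \cite{WilLau18}, and show that little further improvement is possible. Theorem \ref{th:main} removes the inner loop and the lower limit on the false alarm weights, admits $\Gamma=1$, and bounds the error after any number of iterations. Theorem \ref{th:mixing} admits $\Gamma$ proportional to the number of scans when the dynamics are mixing. Theorem \ref{th:local} gives a lower bound of the same form as theorem \ref{th:main} for all message passing algorithms. Theorem \ref{th:hard} shows that, without assumptions on the model, the problem is NP-hard as soon as $\Gamma>1$.

The algorithm is a linearised augmented Lagrangian method with a growing penalty, as in \cite{Xu17}, and is analysed through relative smoothness \cite{BauBol17,LuFre18}. Two observations make the bound independent of problem size. Capping the multipliers at the penalty parameter makes the penalty smooth relative to entropy, however many targets claim a measurement (lemma \ref{lem:cap}). Also, inconsistent beliefs can be repaired at a cost linear in the violation, even though the free energy has unbounded gradient (lemma \ref{lem:thin}).

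\section{Background and Model}

We write $\varphi(r)=-r\log r$, $H_2(r)=\varphi(r)+\varphi(1-r)$, $\kl(u,v)=u\log(u/v)-u+v$ and $r_+=\max\{r,0\}$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Multiple scan fractional free energy}

There are $n$ targets and $S$ scans. The measurements of scan $s$ form a set $\mathcal{M}_s$, and $\mathcal{M}$ is the disjoint union of these sets. A \emph{hypothesis} for target $i$ is a tuple $h=(x,a_1,\dots,a_S)$. The state $x$ lies in a finite set (e.g., of particles), and $a_s\in\mathcal{M}_s\cup\{0\}$, where $0$ denotes a missed detection. We write $j\in h$ if $h$ uses measurement $j$. The weight of $h$ is
\[
\psi_i(h)=\psi^i(x)\prod_{s}\psi^i_s(x,a_s),
\]
where $\psi^i$ is the prior, $\psi^i_s(x,0)$ is the probability of a miss, and $\psi^i_s(x,j)$ is the detection likelihood divided by the false alarm intensity. Hypotheses of zero weight are discarded, as are measurements that no hypothesis uses. Except in corollary \ref{cor:certain}, we assume that $\psi^i_s(x,0)>0$.

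A belief $q=(q_1,\dots,q_n)$ gives each target a distribution over its hypotheses. Its association marginals and measurement \emph{loads} are
\[
q_{ij}=\sum_{h\ni j}q_i(h),\qquad c_j=c_j(q)=\sum_i q_{ij}.
\]
We call $q$ \emph{consistent} if $c_j\leq1$ for all $j$; then $1-c_j$ is the belief that $j$ is a false alarm. Fix weights $\gamma_s\in[0,1]$ and $\beta_s\in(0,1]$, and write $\gamma_j=\gamma_s$, $\beta_j=\beta_s$ for $j\in\mathcal{M}_s$. The problem is to find the minimum $F^*$, over consistent beliefs, of
\begin{multline}\label{eq:F}
F(q)=\sum_{i,h}q_i(h)\log\frac{q_i(h)}{\psi_i(h)}\\
+\sum_{i,j}\gamma_j\varphi(1-q_{ij})-\sum_j\beta_j\varphi(1-c_j).
\end{multline}
The choice $\gamma_s=\beta_s=1$ corresponds to MSBP.

The objective in \cite{WilLau18} is written in terms of the marginals of $(x,a_s)$, with $H(x)+\sum_sH(a_s|x)$ in place of the entropy $H(h)$. It is therefore at most (\ref{eq:F}), with equality when the $a_s$ are independent given $x$. Hence the two problems have the same minimum, and all of our bounds apply to both.

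The bounds depend on the data through
\begin{gather*}
w_{ij}=e^{\beta_j-\gamma_j}\max_x\frac{\psi^i_s(x,j)}{\psi^i_s(x,0)}\quad(j\in\mathcal{M}_s),\\
W=\max_j\sum_iw_{ij},\quad L=\max\{1,\log 2W\},\quad\Lambda=SL.
\end{gather*}
Any larger value of $L$ may be used in section \ref{sec:method}.

\subsection{Tilted beliefs and conjugate duality}

Let $b(r)=r+(1-r)\log(1-r)$. This function is convex, with $b'(r)=-\log(1-r)$ and $0\leq b(r)\leq r$. Setting $g_j=\beta_jb$ and $\tilde\psi_i(h)=\psi_i(h)\prod_{j\in h}e^{\beta_j-\gamma_j}$, we have $F=F_0+\sum_jg_j(c_j)$, where
\begin{align*}
F_0(q)&=\sum_{i,h}q_i(h)\log\frac{q_i(h)}{\tilde\psi_i(h)}-B(q),\\
B(q)&=\sum_{i,j}\gamma_jb(q_{ij}).
\end{align*}
The function $F_0$ is also defined for inconsistent beliefs. For $y\geq0$, the conjugate of $g_j$ is $g_j^*(y)=y-\beta_j(1-e^{-y/\beta_j})$. Thus the Lagrangian
\[
\mathcal{L}(q,y)=F_0(q)+\sum_j[y_jc_j(q)-g_j^*(y_j)]
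\]
satisfies $\mathcal{L}(q,y)\leq F(q)$ for consistent $q$ and $y\geq0$.

Given real messages $\theta_{ij}$, the \emph{tilt} $q[\theta]$ is the belief with
\[
q[\theta]_i(h)\propto\tilde\psi_i(h)\exp\sum_{j\in h}\theta_{ij}.
\]
Under a tilt, the $a_s$ are independent given $x$, so one sum-product pass for each target yields all of the marginals.

Let $D(q\|p)=\sum_{i,h}\kl(q_i(h),p_i(h))$ be the Kullback-Leibler divergence summed over targets, and let $D_f(q,p)=f(q)-f(p)-\langle\nabla f(p),q-p\rangle$ be the Bregman divergence of a function $f$. Then
\begin{equation}\label{eq:breg}
D_{F_0}(q,p)=D(q\|p)-D_B(q,p).
\end{equation}

\section{Single loop multiple scan data association}
\label{sec:method}

The method works with tilts, which need not be consistent, and restores consistency at the end. We first state the two inequalities on which it relies, then the repair step, and then the iteration. Proofs are in appendices \ref{app:energy}--\ref{app:mixing}.

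\subsection{Convexity of energy function}

\begin{definition}
A pair $(\eta,d)$ with $\eta\in[0,1]$ and $d\geq1$ is \textbf{admissible} if, for every belief $q$ and every tilt $p$,
\begin{align}
D_B(q,p)&\leq(1-\eta)D(q\|p),\label{eq:adm1}\\
\sum_j\kl(c_j(q),c_j(p))&\leq d\,D(q\|p).\label{eq:adm2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:convex}
If $\Gamma\leq1$, then $F_0$ is convex, and $(1-\Gamma,S)$ is admissible.
\end{lemma}

Convexity for $\Gamma\leq1$ was derived in \cite{WilLau18} from \cite[theorem 20]{Von13}. We include a short direct proof, since we need the quantitative form.

\subsection{Recovery of consistent beliefs}

Let $\hat c_j=1-e^{-L/\beta_j}\in(1/2,1)$, so that $g_j'(\hat c_j)=L$. The \emph{thinning} $\hat q$ of a belief $q$ is obtained by drawing $h$ from $q_i$, and independently replacing each $j\in h$ by a missed detection with probability $(1-\hat c_j/c_j)_+$. It has loads $\min\{c_j,\hat c_j\}$, so it is consistent. It can be calculated directly from the marginals of $(x,a_s)$. A similar scaling of overloaded columns is used for rounding in optimal transport \cite{AltWee17}.

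The maximum of $\mathcal{L}(q,y)$ over $y\in[0,L]^{\mathcal{M}}$ is attained at $y_j(q)=g_j'(\min\{c_j,\hat c_j\})$, and equals
\[
\bar F(q)=F_0(q)+\sum_j\big[g_j(\min\{c_j,\hat c_j\})+L(c_j-\hat c_j)_+\big].
\]
Since $g_j'$ is convex and vanishes at zero, $y_j(q)\leq\min\{L,2Lc_j\}$. As $\sum_jc_j\leq nS$, it follows that
\begin{equation}\label{eq:ynorm}
\|y(q)\|^2\leq2nSL^2.
\end{equation}

\begin{lemma}\label{lem:thin}
Every belief $q$ satisfies $F(\hat q)\leq\bar F(q)$. The inequality is strict if $c_j>\hat c_j$ for some $j$.
\end{lemma}

\begin{lemma}\label{lem:saddle}
Let $(\eta,d)$ be admissible, let $q^*$ minimise $F$, and let $\lambda^*=y(q^*)$. Then $q^*$ is a tilt, $D(q^*\|q[0])\leq2nSL$, and, for every belief $q$,
\begin{equation}\label{eq:saddle}
\mathcal{L}(q,\lambda^*)\geq F^*+\eta D(q\|q^*).
\end{equation}
\end{lemma}

\subsection{Minimisation of energy function}

For $c,\lambda\geq0$ and $\sigma>0$, define the penalty
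\begin{equation}\label{eq:env}
E_j(c;\lambda,\sigma)=\max_{0\leq y\leq\sigma}\Big\{yc-g_j^*(y)-\frac{(y-\lambda)^2}{2\sigma}\Big\}.
\end{equation}
The maximiser $P_j(c;\lambda,\sigma)$ is the smaller of $\sigma$ and the unique root of
\begin{equation}\label{eq:root}
y=\lambda+\sigma(c-1+e^{-y/\beta_j}).
\end{equation}
This root is non-negative, and has a closed form in terms of the Lambert function.

\begin{lemma}\label{lem:cap}
As a function of $c$, $E_j$ is convex with derivative $P_j$, and $D_{E_j}(c',c)\leq2\sigma\kl(c',c)$ for $c'\geq0$, $c>0$.
\end{lemma}

Given an admissible pair, set
\[
\tau_t=2dL+\eta t/3,\qquad\sigma_t=\tau_t/(2d).
\]
The algorithm starts from $\lambda^0=0$ and any tilt $q^0=q[\theta^0]$. For $t=0,1,\dots$, it performs the following updates for all $i$ and $j$, in all scans at once:
\begin{align}
\pi_j^t&=P_j(c_j(q^t);\lambda_j^t,\sigma_t),\label{eq:alg1}\\
\theta_{ij}^{t+1}&=\frac{\tau_t\theta_{ij}^t-\gamma_j\log(1-q_{ij}^t)-\pi_j^t}{1+\tau_t},\label{eq:alg2}\\
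q^{t+1}&=q[\theta^{t+1}],\\
\lambda_j^{t+1}&=P_j(c_j(q^{t+1});\lambda_j^t,\sigma_t).\label{eq:alg4}
\end{align}
An iteration costs one sum-product pass per target, as in MSBP, plus two evaluations of $P_j$ per measurement. The output $\hat q^k$ after $k$ iterations is the thinning of
\[
\bar q^k=\sum_{t<k}\tau_tq^{t+1}\Big/\sum_{t<k}\tau_t.
\]
Only the marginals of $(x,a_s)$ need to be stored.

\begin{lemma}\label{lem:descent}
Let $(\eta,d)$ be admissible, let $q^*$ minimise $F$, and let $D_t=D(q^*\|q^t)$. For all $k\geq1$ and $y\in[0,L]^{\mathcal{M}}$,
\begin{multline}\label{eq:descent}
\sum_{t<k}\tau_t[\mathcal{L}(q^{t+1},y)-F^*]+\tau_k^2D_k\\
\leq6d^2L^2D_0+d\|y\|^2.
\end{multline}
\end{lemma}

\begin{theorem}\label{th:main}
Suppose that $\Gamma\leq1$, and run (\ref{eq:alg1})--(\ref{eq:alg4}) with $\eta=1-\Gamma$ and $d=S$. Then $F$ has a unique minimiser $q^*$, and $q^k\to q^*$. With $K=D(q^*\|q^0)/n$, for all $k\geq1$,
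\begin{align}
\frac{F(\hat q^k)-F^*}{n}&\leq\frac{36(1+K)\Lambda^2}{k(6\Lambda+\eta k)},\label{eq:rateF}\\
\frac{D(q^*\|q^k)}{n}&\leq\frac{54(1+K)\Lambda^2}{(6\Lambda+\eta k)^2}.\label{eq:rateD}
\end{align}
The initialisation $\theta^0=0$ has $K\leq2\Lambda$. If $\eta>0$, an initialisation with $K\leq1$ can be found in $k_0=\lceil12\Lambda/\eta\rceil\lceil\log_63\Lambda\rceil$ iterations.
\end{theorem}

Thus an error of $\delta$ per target takes $O(1+\Lambda^2/\delta)$ iterations for any $\Gamma\leq1$, and $O(k_0+\Lambda/\sqrt{\eta\delta})$ iterations for $\Gamma<1$. If detection is certain in some states, then $W$ may be infinite. Convergence still holds under a strict feasibility assumption, as in \cite{WilLau18}.

\begin{corollary}\label{cor:certain}
Allow $\psi_s^i(x,0)=0$. Suppose that $\Gamma<1$, and that some belief has $c_j<1$ for all $j$. Then the iteration in theorem \ref{th:main}, run with any $L\geq1$, satisfies $D(q^*\|q^k)=O(k^{-2})$, with a constant depending on the problem.
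\end{corollary}

\subsection{Larger weights under mixing dynamics}

With equal weights, the condition $\Gamma\leq1$ forces $\gamma_s\leq1/S$. This can be avoided if distant scans are only weakly dependent.

\begin{definition}
The model is \textbf{$\epsilon$-mixing}, where $\epsilon\in(0,1]$, if the state of each target is a trajectory $x=(x_1,\dots,x_S)$, the factor $\psi^i_s$ depends on $x$ only through $x_s$, and
\[
\psi^i(x)=\prod_s\rho^i_s(x_s)\prod_{s<S}T^i_s(x_s,x_{s+1}),
\]
with $\rho^i_s>0$ and $\epsilon\leq T^i_s\leq1$.
\end{definition}

\begin{lemma}\label{lem:mixing}
If the model is $\epsilon$-mixing and $\max_s\gamma_s\leq\epsilon$, then the pair $\eta=1-\max_s\gamma_s/\epsilon$, $d=1/\epsilon$ is admissible.
\end{lemma}

\begin{theorem}\label{th:mixing}
Suppose that the model is $\epsilon$-mixing and that $\max_s\gamma_s<\epsilon$. Then, for any $S$, $F$ has a unique minimiser $q^*$. With $\theta^0=0$ and the pair in lemma \ref{lem:mixing}, the iterates satisfy
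\[
\frac{D(q^*\|q^k)}{nS}\leq\frac{126L^3}{(6L+\epsilon\eta k)^2}.
\]
\end{theorem}

Here neither the permitted weights nor the number of iterations for a given error per target per scan depends on $S$. The marginals of a tilt are calculated by the forward-backward algorithm.

\subsection{Scope and limitations of the results}

The theorems concern the minimiser of (\ref{eq:F}), and do not bound its distance from the true posterior. They control the error averaged over targets, and count iterations in exact arithmetic. The mixing condition is restrictive; for example, it excludes static targets. We report no simulations, and make no claim about speed on typical data relative to the heuristic schedules in \cite{WilLau18}.

\section{Lower bounds}
\label{sec:lower}

Both lower bounds come from one family of problems, which we describe first. Proofs are in appendix \ref{app:lower}.

\subsection{Illustrative example}

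In a \emph{two-state problem}, every target has $x\in\{0,1\}$. In each scan, the two states of a target are attached to two different measurements. We set $\psi^i_s(x,j)=1$ for the attached measurement, $\psi^i_s(x,j)=0$ for all others, and $\psi^i_s(x,0)=1/w$, where $w$ is large. Targets $0,\dots,N-1$, with $N\geq2$, form a \emph{ring} in a scan if they have $N$ measurements to themselves, and state $x$ of target $i$ is attached to measurement $i+x$ modulo $N$.

Let $p_i$ be the belief that target $i$ has $x=1$. If no detection is missed, consistency forces all $p_i$ on a ring to share one value $p$. If the targets form a ring in every scan, then
\begin{equation}\label{eq:ring}
F=N(\Gamma-1)H_2(p)-\sum_i\mathbb{E}[\log\psi^i(x)].
\end{equation}
For $\Gamma\leq1$, the prior of a single target therefore affects beliefs all the way around the ring. For $\Gamma>1$, (\ref{eq:ring}) is strictly concave in $p$, and the ring acts as a binary variable.

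\subsection{Number of iterations}

Call two targets neighbours if some measurement can be used by both. An algorithm is \emph{$k$-round} if its output for each target depends on the factors only through those of targets within $k$ steps. It may use $n$, $L$, the weights, the indices, shared randomness and unlimited computation. The output $\hat q^k$ is that of a $(k+1)$-round algorithm when $\theta^0=0$.

\begin{theorem}\label{th:local}
Fix any weights with $\Gamma\leq1$, and let $\eta=1-\Gamma$. Let $k\geq1$, $n=2k+2$ and $w\geq(9n)^8$. There are two problems with $n$ targets and $L\in[\log w,2\log w]$ such that every $k$-round algorithm with consistent output $q$ has, on at least one of them,
\[
\frac{\mathbb{E}[F(q)]-F^*}{n}\geq\frac{2^{-13}\Lambda^2}{k(6\Lambda+\eta k)}.
\]
\end{theorem}

In this range of $w$, (\ref{eq:rateF}) is optimal up to a factor $O(1+K)=O(\Lambda)$. If also $\eta>0$ and $k\geq2k_0+2$, we can first make $K\leq1$, and the bounds then agree up to an absolute constant, including their dependence on $S$, $L$ and $\eta$. Since $L$ must be at least of order $\log k$, the theorem does not exclude eventual geometric convergence on a fixed problem.

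\subsection{Weights summing to more than one}

\begin{theorem}\label{th:hard}
There is an absolute constant $\kappa>0$ such that, for any fixed $S$ and weights with $\Gamma>1$, it is NP-hard to estimate $F^*$ to within $\kappa(\Gamma-1)n$. This holds for two-state problems whose factors take values in a fixed finite set of rationals.
\end{theorem}

In particular, minimising the free energy of MSBP is NP-hard with two scans. The order $\Gamma-1$ is sharp. Since $0\leq\varphi(1-r)\leq r$, replacing each $\gamma_s$ by $\gamma_s/\Gamma$ lowers $F$ by an amount between $0$ and $(\Gamma-1)n$. Applying theorem \ref{th:main} to these weights gives an error of at most $\Gamma-1+O(\Lambda^2/k)$ per target in the original problem.

\section{Conclusion}

The multiple scan fractional free energy can be minimised by a single loop of BP-like updates whenever the weights sum to at most one. The number of iterations depends on the data only through the logarithm of a total likelihood ratio, and is close to the least possible for message passing. Larger weights make the general problem NP-hard, but remain usable under mixing dynamics. We have not determined whether the factor $1+K$ in (\ref{eq:rateF}) is necessary when $\Gamma=1$.

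\appendices

\section{Proof of properties of the free energy}
\label{app:energy}

\begin{IEEEproof}[Proof of lemma \ref{lem:convex}]
Fix a target $i$, a positive distribution $q_i$, and a direction $\delta$ with $\sum_h\delta(h)=0$. The second derivative of the negative entropy in this direction is $\chi^2=\sum_h\delta(h)^2/q_i(h)$. The derivative of $q_{ij}$ is
\[
\delta_j=\sum_h\delta(h)(1_{j\in h}-q_{ij}),
\]
so $\delta_j^2\leq q_{ij}(1-q_{ij})\chi^2$ by the Cauchy-Schwarz inequality. The second derivative of $B$ is therefore
\begin{equation}\label{eq:hess}
\sum_j\frac{\gamma_j\delta_j^2}{1-q_{ij}}\leq\chi^2\sum_j\gamma_jq_{ij}\leq\Gamma\chi^2.
\end{equation}
Hence $\Gamma\sum_{i,h}q_i(h)\log q_i(h)-B(q)$ is convex, including on the boundary by continuity. This gives convexity of $F_0$ and (\ref{eq:adm1}).

By the log-sum inequality,
\[
\kl(c_j(q),c_j(p))\leq\sum_i\sum_{h\ni j}\kl(q_i(h),p_i(h)).
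\]
Each hypothesis uses at most $S$ measurements, so summing over $j$ gives (\ref{eq:adm2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of lemma \ref{lem:thin}]
We first reduce to the association marginals. For one target, let $h=(x,a)$ and $\hat h=(x,\hat a)$ be the hypothesis before and after thinning. Deletions are independent, so $H(\hat h|h)=\sum_sH(\hat a_s|a_s)$. Also $H(h|\hat h)\leq\sum_sH(a_s|\hat a_s)$. Subtracting,
\[
H(\hat h)-H(h)\geq\sum_s[H(\hat a_s)-H(a_s)].
\]
Deleting $j$ lowers $\log\tilde\psi_i$ by at most $\log w_{ij}$. Thus $F_0(\hat q)-F_0(q)\leq U([\hat q_{ij}])-U([q_{ij}])$, where
\[
U(r)=\sum_{i,j}\Big[r_{ij}\log\frac{r_{ij}}{w_{ij}}-\gamma_jb(r_{ij})\Big]-\sum_{i,s}\varphi(\nu_{is}),
\]
$\nu_{is}=1-\sum_{j\in\mathcal{M}_s}r_{ij}$, and pairs with $q_{ij}=0$ are omitted.

Let $r$ move along the segment from $[q_{ij}]$ to $[\hat q_{ij}]$ in unit time. Only coordinates with $c_j>\hat c_j$ move. In the interior of the segment, such a coordinate, with $j\in\mathcal{M}_s$, has
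\[
-\frac{\partial U}{\partial r_{ij}}=\log\frac{w_{ij}}{r_{ij}}+\log\frac{\nu_{is}}{(1-r_{ij})^{\gamma_j}}\leq\log\frac{w_{ij}}{r_{ij}},
\]
because $0<\nu_{is}\leq1-r_{ij}$ and $\gamma_j\leq1$. It decreases at speed $(c_j-\hat c_j)r_{ij}/C_j$, where $C_j=\sum_ir_{ij}\geq\hat c_j$. By Jensen's inequality,
\[
\sum_i\frac{r_{ij}}{C_j}\log\frac{w_{ij}}{r_{ij}}\leq\log\frac{W}{\hat c_j}<L.
\]
Integrating gives $F_0(\hat q)-F_0(q)\leq L\sum_j(c_j-\hat c_j)_+$, with strict inequality if the sum is positive. Adding $\sum_jg_j(\min\{c_j,\hat c_j\})$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of lemma \ref{lem:saddle}]
Since $\bar F(q^*)\leq F(q^*)$, lemma \ref{lem:thin} and optimality imply that $c_j(q^*)\leq\hat c_j<1$ for all $j$. Near $q^*$, the load constraints are therefore inactive, and $B$ and $g_j$ are smooth. As $r\log r$ has slope $-\infty$ at zero, $q^*$ is positive. Stationarity then says that $q^*=q[\theta^*]$ with
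\[
\theta^*_{ij}=\gamma_jb'(q^*_{ij})-\lambda^*_j,\qquad\lambda^*_j=g_j'(c_j(q^*)).
\]
Thus $q^*$ is also stationary for $\mathcal{L}(\cdot,\lambda^*)$, and $\mathcal{L}(q^*,\lambda^*)=F^*$. It follows that $\mathcal{L}(q,\lambda^*)-F^*=D_{F_0}(q,q^*)$, and (\ref{eq:breg}) and (\ref{eq:adm1}) give (\ref{eq:saddle}).

Finally, let $p=q[0]$. Up to a constant, $F_0(q)=D(q\|p)-B(q)$. The inequality $\mathcal{L}(q^*,\lambda^*)\leq\mathcal{L}(p,\lambda^*)$ therefore yields
\[
D(q^*\|p)\leq B(q^*)+\sum_j\lambda^*_jc_j(p)\leq nS+nSL,
\]
which is at most $2nSL$.
\end{IEEEproof}

\section{Proof of convergence of single loop iteration}
\label{app:rate}

\begin{IEEEproof}[Proof of lemma \ref{lem:cap}]
$E_j$ is a maximum of affine functions of $c$ with a unique maximiser, so it is convex with derivative $P_j$. The root of (\ref{eq:root}) has derivative in $(0,\sigma)$ with respect to $c$, and exceeds $\sigma$ when $c\geq2$. Hence $P_j$ is $\sigma$-Lipschitz, and is constant for $c\geq2$. It follows that $P_j'(c)\leq2\sigma/c$ almost everywhere. Thus $2\sigma c\log c-E_j$ is convex, which is the required inequality.
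\end{IEEEproof}

\begin{IEEEproof}[Proof of lemma \ref{lem:descent}]
Fix $t$, and let $M=1+\tau_t=1+2d\sigma_t$ and
\[
\Phi(q)=F_0(q)+\sum_jE_j(c_j(q);\lambda_j^t,\sigma_t).
\]
By (\ref{eq:breg}), convexity of $B$, admissibility and lemma \ref{lem:cap},
\begin{equation}\label{eq:sandwich}
\eta D(q\|q^t)\leq D_\Phi(q,q^t)\leq MD(q\|q^t).
\end{equation}
Up to a constant for each target, the derivative of $\Phi$ at $q^t$ with respect to $q_i(h)$ is
\[
\sum_{j\in h}[\theta^t_{ij}-\gamma_jb'(q^t_{ij})+\pi^t_j]=M\sum_{j\in h}(\theta^t_{ij}-\theta^{t+1}_{ij}),
\]
by (\ref{eq:alg2}). Up to another such constant, this is $M\log[q_i^t(h)/q_i^{t+1}(h)]$. Consequently,
\[
\langle\nabla\Phi(q^t),q^{t+1}-q^*\rangle=M[D_t-D_{t+1}-D(q^{t+1}\|q^t)].
\]
Using the upper bound in (\ref{eq:sandwich}) at $q^{t+1}$, and the lower bound at $q^*$,
\begin{equation}\label{eq:primal}
\Phi(q^{t+1})-\Phi(q^*)\leq(M-\eta)D_t-MD_{t+1}.
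\end{equation}

Since $E_j\leq g_j$ on $[0,1]$, we have $\Phi(q^*)\leq F^*$. The maximand in (\ref{eq:env}) is $(1/\sigma_t)$-strongly concave, and at $c_j(q^{t+1})$ its maximiser is $\lambda_j^{t+1}$. Hence, for $y\in[0,\sigma_t]^{\mathcal{M}}$,
\[
\Phi(q^{t+1})\geq\mathcal{L}(q^{t+1},y)+\frac{\|y-\lambda^{t+1}\|^2-\|y-\lambda^t\|^2}{2\sigma_t}.
\]
Define $V_t=\tau_t(1+\tau_t-\eta)D_t+d\|y-\lambda^t\|^2$. Since $\tau_t\geq2$,
\begin{multline*}
\tau_{t+1}(1+\tau_{t+1}-\eta)-\tau_t(1+\tau_t)\\
=\frac{\eta}{3}\Big(1-\frac{2\eta}{3}-\tau_t\Big)\leq0.
\end{multline*}
Substituting the two bounds on $\Phi$ into (\ref{eq:primal}), and multiplying by $\tau_t=2d\sigma_t$, we obtain
\begin{equation}\label{eq:onestep}
\tau_t[\mathcal{L}(q^{t+1},y)-F^*]\leq V_t-V_{t+1}.
\end{equation}
As $\sigma_t\geq L$, this holds for all $t$ when $y\in[0,L]^{\mathcal{M}}$. Summing gives (\ref{eq:descent}), since $V_k\geq\tau_k^2D_k$ and $\tau_0(1+\tau_0)\leq6d^2L^2$.
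\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem \ref{th:main}]
A minimiser $q^*$ exists by compactness, and the pair $(\eta,S)$ is admissible by lemma \ref{lem:convex}. By (\ref{eq:ynorm}), the right side of (\ref{eq:descent}) is at most $6(1+K)\Lambda^2n$ whenever $y=y(q)$ for some belief $q$.

First take $y=\lambda^*$. Every term in the sum is non-negative by (\ref{eq:saddle}), and $\tau_k=(6\Lambda+\eta k)/3$. This proves (\ref{eq:rateD}), and shows that $\mathcal{L}(q^k,\lambda^*)\to F^*$. Under $q^*$, missed detections have positive probability, so $\sum_j\gamma_jq^*_{ij}<1$ even if $\Gamma=1$. By (\ref{eq:hess}), the convex function $\mathcal{L}(\cdot,\lambda^*)$ then has a positive definite Hessian at $q^*$, which is therefore its only minimiser. Compactness gives $q^k\to q^*$. Since $F\geq\mathcal{L}(\cdot,\lambda^*)$, the minimiser of $F$ is also unique.

Next take $y=y(\bar q^k)$. By lemma \ref{lem:thin} and convexity of $F_0$,
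\[
F(\hat q^k)\leq\mathcal{L}(\bar q^k,y)\leq\frac{\sum_{t<k}\tau_t\mathcal{L}(q^{t+1},y)}{\sum_{t<k}\tau_t}.
\]
Now (\ref{eq:rateF}) follows from (\ref{eq:descent}), because
\[
\sum_{t<k}\tau_t=2\Lambda k+\frac{\eta k(k-1)}{6}\geq\frac{k(6\Lambda+\eta k)}{6}.
\]

Lemma \ref{lem:saddle} gives $K\leq2\Lambda$ for $\theta^0=0$. If $\eta>0$, run $\lceil12\Lambda/\eta\rceil$ iterations, and restart from the final messages with $t=0$ and $\lambda=0$. By (\ref{eq:rateD}), this replaces $K$ by at most $(1+K)/6$. After $\lceil\log_63\Lambda\rceil$ restarts, $K\leq2/3+1/5<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of corollary \ref{cor:certain}]
By assumption, each target has a hypothesis avoiding any given measurement. Thus tilts have $q_{ij}<1$, the iteration is well defined, and lemma \ref{lem:convex} still holds. Move from $q^*$ towards the strictly feasible belief. By convexity, $F_0$ and each $g_j$ increase at most linearly. If $c_j(q^*)=1$, then $g_j$ has directional derivative $-\infty$, contradicting optimality. Hence all $c_j(q^*)<1$, and the proof of (\ref{eq:saddle}) applies with the finite multipliers $\lambda_j^*=g_j'(c_j(q^*))$.

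Since $\eta>0$, we have $\sigma_t\geq\max_j\lambda_j^*$ from some time $t_0$ onwards. Summing (\ref{eq:onestep}) from $t_0$, with $y=\lambda^*$, gives $\tau_k^2D_k\leq V_{t_0}$.
\end{IEEEproof}

\section{Proof of convergence under mixing dynamics}
\label{app:mixing}

We bound a variance under every tilt, and convert this into an entropy inequality. The conversion is the entropic independence argument of \cite{AnaJai21}, and the constant $\varrho$ below is Birkhoff's contraction coefficient \cite{Bir57}.

\begin{IEEEproof}[Proof of lemma \ref{lem:mixing}]
Fix a target and a tilt. Then $x$ is a Markov chain, the $a_s$ are independent given $x$, and the conditional law of $a_s$ depends only on $x_s$. The law of $(x_s,x_{s+1})$ has the form $f(x_s)T^i_s(x_s,x_{s+1})\tilde f(x_{s+1})$. Any two rows of the forward transition matrix therefore have a likelihood ratio confined to an interval $[a,a/\epsilon^2]$ containing $1$. If $\epsilon=1$, the rows are equal. Otherwise, bounding $(r-1)_+$ by its chord on this interval, their total variation distance is at most
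\[
\frac{1+\epsilon^2-a-\epsilon^2/a}{1-\epsilon^2}\leq\frac{1-\epsilon}{1+\epsilon}\triangleq\varrho.
\]
The same holds for the backward matrix, which is the adjoint of the forward matrix in $L^2$. Their product is self-adjoint, and contracts oscillation by $\varrho^2$, so its eigenvalues on zero mean functions are at most $\varrho^2$. Each step of the chain thus contracts zero mean functions by $\varrho$ in $L^2$.

It follows that the correlation of any $f_s(a_s)$ and $f_{s'}(a_{s'})$ is at most $\varrho^{|s-s'|}$ in magnitude. Since $(1+\varrho)/(1-\varrho)=1/\epsilon$,
\begin{equation}\label{eq:var}
\Var\Big[\sum_sf_s(a_s)\Big]\leq\frac1\epsilon\sum_s\mathbb{E}[f_s(a_s)^2].
\end{equation}

Now let $p$ be a tilt and $q$ any belief. Write $p_{i,s}$ and $q_{i,s}$ for the laws of $a_s$, and let $z_s=q_{i,s}(a_s)/p_{i,s}(a_s)$. Define
\[
Z(u)=\log\mathbb{E}_{p_i}\prod_s[1+u(z_s-1)]^\epsilon,\quad u\in[0,1].
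\]
Then $Z(0)=Z'(0)=0$. For $u<1$, reweighting $p_i$ by this product gives another tilt. Under that tilt, with $f_s=(z_s-1)/[1+u(z_s-1)]$, (\ref{eq:var}) gives
\[
Z''(u)=\epsilon^2\Var\Big[\sum_sf_s\Big]-\epsilon\sum_s\mathbb{E}[f_s^2]\leq0.
\]
Hence $Z(1)\leq0$ by continuity. By the Gibbs variational principle,
\begin{equation}\label{eq:subadd}
\epsilon\sum_sD(q_{i,s}\|p_{i,s})=\mathbb{E}_{q_i}\log\prod_sz_s^\epsilon\leq D(q_i\|p_i).
\end{equation}

Finally, applying (\ref{eq:hess}) to the law of $a_s$ alone, with unit weight, gives $D_B(q,p)\leq\sum_{i,s}\gamma_sD(q_{i,s}\|p_{i,s})$. The log-sum inequality gives $\sum_j\kl(c_j(q),c_j(p))\leq\sum_{i,s}D(q_{i,s}\|p_{i,s})$. Combined with (\ref{eq:subadd}), these prove (\ref{eq:adm1}) and (\ref{eq:adm2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem \ref{th:mixing}]
Lemmas \ref{lem:saddle} and \ref{lem:descent} require admissibility, but not convexity of $F_0$. As $\eta>0$, uniqueness follows from (\ref{eq:saddle}). Taking $y=\lambda^*$ in (\ref{eq:descent}), and using (\ref{eq:ynorm}) and $D_0\leq2nSL$, gives $\tau_k^2D_k\leq14d^2L^3nS$. The result follows since $\tau_k=d(6L+\epsilon\eta k)/3$.
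\end{IEEEproof}

\section{Proof of lower bounds}
\label{app:lower}

We begin by accounting for missed detections in a two-state problem. Let $q$ be consistent, let $\nu_{is}$ be the belief that target $i$ is missed in scan $s$, and let $\nu=\sum_{i,s}\nu_{is}$.

A hypothesis is determined by its state and its set of missed scans. Since $H_2(r)\leq\varphi(r)+r$, its entropy is at most $H_2(p_i)+\sum_s[\varphi(\nu_{is})+\nu_{is}]$. Since $\varphi'\geq-1$ on $(0,1]$, we also have $\sum_{j\in\mathcal{M}_s}\varphi(1-q_{ij})\geq H_2(p_i)-\nu_{is}$. Substituting in (\ref{eq:F}),
\begin{multline}\label{eq:twostate}
F(q)\geq\sum_i\big\{(\Gamma-1)H_2(p_i)-\mathbb{E}[\log\psi^i(x)]\big\}\\
+(\log w-2)\nu-\sum_{i,s}\varphi(\nu_{is})-\sum_j\varphi(1-c_j).
\end{multline}
For a ring in scan $s$, with sums restricted to the ring, and any two of its targets $l$ and $l'$,
\begin{equation}\label{eq:ringfacts}
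|p_l-p_{l'}|\leq\sum_i\nu_{is}=\sum_j(1-c_j).
\end{equation}
The equality holds because the ring has as many measurements as targets. For the inequality, the constraint $c_{i+1}\leq1$ bounds $p_i-p_{i+1}$ by the missed mass of state $1$ of target $i$ plus that of state $0$ of target $i+1$. Summing around the ring from $l$ to $l'$, or from $l'$ to $l$, counts each mass at most once.

\begin{IEEEproof}[Proof of theorem \ref{th:local}]
Let the $n$ targets form a ring in every scan, and set $A=(S/2)\log w$. In the two problems, target $k+1$ has prior $\exp\{\pm A(x-1/2)\}$, and all other priors are $1$. Then $W\in[2w/e,2ew]$, so $L\in[\log w,2\log w]$ and $A\geq\Lambda/4$.

We use the tangent bound $\varphi(r)\leq(\frac14\log w-1)r+w^{-1/4}$ in both of the last sums of (\ref{eq:twostate}). Each has $nS$ terms, whose arguments sum to $\nu$. Thus
\begin{multline*}
F(q)\geq-n\eta\log2\mp A(p_{k+1}-\tfrac12)\\
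+\tfrac12\nu\log w-2nSw^{-1/4}.
\end{multline*}
By (\ref{eq:ringfacts}), $\frac12\nu\log w\geq A|p_0-p_{k+1}|$, and so
\begin{equation}\label{eq:lowF}
F(q)\geq-n\eta\log2\mp A(p_0-\tfrac12)-2nSw^{-1/4}.
\end{equation}

To bound $F^*$, take $p=1/2\pm\delta$ in (\ref{eq:ring}), with $\delta=A/(2A+8n\eta)\leq1/2$. Since $H_2(p)\geq\log2-4\delta^2$,
\[
F^*\leq-n\eta\log2-\Delta,\qquad\Delta=\frac{A^2}{4A+16n\eta}.
\]

Target $k+1$ is $k+1$ steps from target $0$, so the output $p_0$ has the same law in both problems. Averaging the expectation of (\ref{eq:lowF}) over the two problems cancels the term in $p_0$. The average error is therefore at least $\Delta-2nSw^{-1/4}$. As $A\geq S$ and $n\geq4$, we have $\Delta\geq S/(17n)$, whereas $2nSw^{-1/4}\leq2S/(81n)\leq\Delta/2$. Using $A\geq\Lambda/4$ and $n\leq4k$, the average error per target is at least
\[
\frac{\Delta}{2n}\geq\frac{\Lambda^2}{128k(\Lambda+64\eta k)},
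\]
which implies the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem \ref{th:hard}]
We use the following result \cite{BerKar99}. There is a constant $\kappa_0>0$ such that it is NP-hard to estimate, to within $\kappa_0|\mathcal{V}|$, the size $\alpha$ of a largest independent set in a graph with vertex set $\mathcal{V}$ and degrees at most three.

Let $R=\max\{5,\lceil4/(\Gamma-1)\rceil\}$, and choose $A$ such that $e^A$ is rational and
\[
(\Gamma-1)R/8\leq A\leq(\Gamma-1)R-3.
\]
Each vertex $v$ is given $R$ targets, so $n=R|\mathcal{V}|$. One of them has prior $e^{Ax}$, and we denote its belief in state $1$ by $p_v$. The other priors are $1$. The $R$ targets form a ring in every scan except scan $2$, which exists since $\Gamma>1$.

In scan $2$, a distinct target of $v$ is designated as a \emph{port} for each incident edge, and the remaining targets of $v$ form a ring. Each edge has three measurements in this scan. One is attached to state $1$ of both of its ports, and each of the others is attached to state $0$ of one port.

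Put the targets of a largest independent set in state $1$ and all others in state $0$, with no missed detections. This belief is consistent, so $F^*\leq-A\alpha$.

For the converse, let $q$ be optimal and $\log w\geq4$. Below, $C$ denotes constants depending only on $S$ and $\Gamma$. As $F^*\leq0$ and $\varphi$ is bounded, (\ref{eq:twostate}) gives $\nu\leq Cn/\log w$. Let $\nu_v$ be the part of $\nu$ due to the targets of $v$. By (\ref{eq:ringfacts}), every target $i$ of $v$ has $|p_i-p_v|\leq\nu_v$, and every ring measurement of $v$ has $1-c_j\leq\nu_v$.

For an edge $uv$, let $r_u$ and $r_v$ be the beliefs that its ports use the shared measurement. Then
\begin{equation}\label{eq:port}
r_u+r_v\leq1,\quad|r_u-p_u|\leq2\nu_u,\quad|r_v-p_v|\leq2\nu_v.
\end{equation}
The values of $1-c_j$ on the three measurements of the edge are $1-r_u-r_v$, a number within $\nu_u$ of $r_u$, and a number within $\nu_v$ of $r_v$. By subadditivity of entropy,
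\[
\varphi(1-r_u-r_v)+\varphi(r_u)+\varphi(r_v)\leq H_2(r_u)+H_2(r_v).
\]
We substitute these facts into (\ref{eq:twostate}), using $|\varphi(r)-\varphi(r')|\leq|r-r'|^{1/2}$ on $[0,1]$. Since each degree is at most three,
\begin{align*}
F^*&\geq\sum_v\big\{[(\Gamma-1)R-3]H_2(p_v)-Ap_v-C\sqrt{\nu_v}\big\}\\
&\geq A\sum_v[H_2(p_v)-p_v]-C\sqrt{n\nu}.
\end{align*}

As $H_2(p)\geq p$ on $[0,3/5]$, the last sum is at least $-|J|$, where $J=\{v:p_v>3/5\}$. By (\ref{eq:port}), any edge within $J$ has an endpoint with $\nu_v>1/20$. There are at most $20\nu$ such vertices, and removing them leaves an independent set. Hence $|J|\leq\alpha+20\nu$, and
\[
-A\alpha-\frac{Cn}{\sqrt{\log w}}\leq F^*\leq-A\alpha.
\]
Fix an integer $w$, independent of the graph, for which the error term is at most $\kappa_0A|\mathcal{V}|/2$. Since $A|\mathcal{V}|\geq(\Gamma-1)n/8$, an estimate of $F^*$ to within $\kappa_0(\Gamma-1)n/16$ determines $\alpha$ to within $\kappa_0|\mathcal{V}|$. The theorem follows with $\kappa=\kappa_0/16$.
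\end{IEEEproof}

\end{document}
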